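# Domain Randomization with a Bounded Context: The Price of Forgetting Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies trained by domain randomization need memory, and this memory is often a bounded context of recent steps. The context may hold only states (*frame stacking*), or both states and actions. We show that this choice changes the context length needed for sim-to-real transfer by an exponential amount. Consider $M$ communicating simulators of diameter $D$, a context of length $k$, and a long horizon. The best frame-stacking policy has per-step gap $O(\sqrt{D\log(Mk)/k})$ in every simulator, which is optimal up to a constant when $k$ is polynomial in $M$. Domain randomization does not select this policy: its per-step gap can be $\Omega(\min\{1,\sqrt{DM/k}\})$. When the context also holds the actions, the per-step gap of domain randomization is $O((D+\log(Mk/\delta))/k)$ in every simulator, under two regularity conditions with parameter $\delta$ that our counterexample also satisfies.

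## 1 Introduction

Domain randomization trains one policy on a random mixture of simulators and then deploys it in the real world. Chen et al. (2022) model it as an oracle that maximizes the average value over all history-dependent policies. For $M$ simulators of diameter $D$, they bound its sim-to-real gap over $H$ steps by $\tilde O(D\sqrt{M^3H})$, and they identify memory as essential.

Their oracle remembers everything. A deployed policy often sees only a stack of recent states (Mnih et al., 2013), or of recent states and actions (Peng et al., 2018). We ask: *how long a context does domain randomization need, and does it matter whether the actions are in it?*

One might expect the context to be long enough to learn from. By the lower bound of Chen et al., learning to accuracy $\epsilon$ takes order $DM/\epsilon^2$ steps. We show that a much shorter context suffices, but that domain randomization is only guaranteed to exploit this if it sees the actions.

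The table gives worst-case per-step gaps as $H\to\infty$. Constants are omitted, and every entry is capped at one.

| Context | Policy | Lower bound | Upper bound |
|---|---|---|---|
| states | best in class | $\sqrt{D\log M/k}$ | $\sqrt{D\log(Mk)/k}$ |
| states | domain randomization | $\sqrt{DM/k}$ | $M\sqrt{D\log(Mk)/k}$ |
| states and actions | domain randomization | $D/k$ | $(D+\log(Mk/\delta))/k$ |

We make three contributions.

- We show that frame stacking needs a context only logarithmic in $M$, assuming nothing but a bounded diameter. The policy stores what it has learned in the state trajectory, although it does not know the dynamics it is writing through.
- We show that domain randomization with frame stacking can have gap $\Omega(H)$ for every $k\le DM$. The failure is caused by the training objective, since the policy class contains a good policy.
- We show that with actions in the context, a length logarithmic in $M$ suffices for domain randomization itself, in every simulator. The proof avoids the factor $M$ lost in the reduction of Chen et al.

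## 2 Related Work

**Theory of domain randomization.** Our framework is that of Chen et al. (2022). Later work treats partially observed linear systems (Hu et al., 2022), offline data (Fickinger et al., 2025), and policy gradient over history-dependent linear controllers (Fujinami et al., 2026). Yamin et al. (2026) prove that a successful agent's memory must separate domains that require different actions. To our knowledge, there is no earlier bound on the gap of the domain randomization oracle in terms of context length.

**Bounded recall.** Bandits with a finite window of actions and rewards go back to Robbins (1956). Cover (1968) adds a clock. Using one's own actions as storage is a known idea in this literature; see Geiger et al. (2021), and Peshkin et al. (1999) for external memory in POMDPs.

The closest rate to our first result is that of Schneider and Vodrahalli (2024). They obtain per-step regret $\Theta(\sqrt{\log d/k})$ for $d$ adversarial experts with full information, and ask about partial information. Their rate is attained by restarting a learner every $k$ steps. In our setting, restarting Algorithm 3 of Chen et al. gives $\tilde O(D\sqrt{M/k})$. Theorem 1 improves the dependence on $M$ exponentially.

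**Finite windows in POMDPs.** Short windows are known to suffice under filter stability (Kara and Yüksel, 2022) or decodability (Efroni et al., 2022). Neither is available here: the latent simulator never changes, and our contexts are too short to identify it from scratch. Park and Tu (2026) show that omitting past actions can harm short-context prediction. Their question concerns the available information, whereas our separation concerns which policy training selects.

## 3 Preliminaries

The simulator class consists of $M\ge2$ MDPs, indexed by $m\in[M]$. They share a finite state set $\mathcal S$, a finite set $\mathcal A$ of at least two actions, a reward $R:\mathcal S\times\mathcal A\to[0,1]$, an initial state $s_1$ and a horizon $H$. Simulator $m$ has transition kernel $P_m$. The class is known, and the real world is an unknown member $m^*$.

Let $V_m^\pi$ be the expected total reward of a policy $\pi$ in $m$, and let $V_m^*$ be its maximum over all policies. The sim-to-real gap is
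$$\operatorname{Gap}_m(\pi)=V_m^*-V_m^\pi .$$

We make the following assumption throughout, for an integer $D\ge2$.

**Assumption 1 (Communicating MDPs).** In each simulator, for all states $s,s'$, some stationary policy reaches $s'$ from $s$ in expected time at most $D$.

## 4 Formulation

### 4.1 Bounded-Context Policies

Divide time into blocks of $k\ge2$ steps. The *context* of step $h$ runs from the start of the previous block (or from step 1) to $h$, as in blockwise local attention. We consider two classes.

- In $\Pi_k^{s}$ (frame stacking), the action distribution depends on $h$ and the states in the context.
- In $\Pi_k^{sa}$, it may also depend on the past actions in the context.

A context contains the last $k$ steps and lies within the last $2k$. All our results except Theorem 4 and its supporting Lemma 1 also hold for sliding windows of length $k$, with the same proofs.

### 4.2 Domain Randomization with a Bounded Context

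**Definition 1.** The domain randomization oracles return arbitrary maximizers
$$\pi^{s}_{\rm DR}\in\arg\max_{\pi\in\Pi_k^{s}}\sum_m V_m^\pi,\qquad \pi^{sa}_{\rm DR}\in\arg\max_{\pi\in\Pi_k^{sa}}\sum_m V_m^\pi .$$

## 5 Main Results

We focus on long horizons and do not optimize terms that are independent of $H$. All constants hidden in $O(\cdot)$ are absolute.

### 5.1 The Best Frame-Stacking Policy

**Theorem 1.** There is a policy $\hat\pi\in\Pi_k^s$ such that for every $m$,
$$\operatorname{Gap}_m(\hat\pi)=O\left(H\sqrt{\frac{D\log(Mk)}{k}}+M^4k^2\right).$$

The proof is in Appendix B. The next theorem shows that the leading term is tight whenever $k\le M^{O(1)}$.

**Theorem 2.** For all $M,D,k$ and $H\ge4D$, there is a class on which every $\pi\in\Pi_k^s$ satisfies
$$\max_m\operatorname{Gap}_m(\pi)\ge\frac{H}{120}\min\left\{1,\sqrt{\frac{D\log M}{k}}\right\}.$$

### 5.2 Domain Randomization with Frame Stacking

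Gaps are nonnegative, and the oracle minimizes their sum. Hence $\operatorname{Gap}_{m^*}(\pi^s_{\rm DR})$ is at most $M$ times the bound of Theorem 1. This is the argument of Lemma 1 in Chen et al. We show that a polynomial loss in $M$ really occurs, even under the following conditions, where $\delta\in(0,1]$.

**Assumption 2 (Separation).** For any two simulators $i\ne j$, some pair $(s,a)$ has $\|P_i(\cdot|s,a)-P_j(\cdot|s,a)\|_1\ge\delta$.

**Assumption 3 (Exact-time reachability).** In each simulator, for all $s,s'$, some policy started at $s$ is at $s'$ after exactly $\lfloor k/2\rfloor$ steps with probability at least $\delta$.

Assumption 2 is that of Chen et al. Assumption 3 quantifies aperiodicity. It holds with $\delta=1/2$ if $k\ge4D$ and every state has an action that stays put. For a fixed class of aperiodic MDPs, it holds for all large $k$ with $\delta$ independent of $k$.

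**Theorem 3.** For all $M\ge8$, $D$, $k$ and $H\ge4DM$, there is a class with two states and two actions that satisfies Assumptions 1–3 with $\delta=1/(10DMk)$ and has a member $m^*$ for which every maximizer satisfies
$$\operatorname{Gap}_{m^*}(\pi^s_{\rm DR})\ge\frac{H}{320}\min\left\{1,\sqrt{\frac{DM}{k}}\right\}.$$

Thus the oracle needs a context of order at least $DM/\epsilon^2$ to reach a small per-step gap $\epsilon$, which is the time needed to learn from scratch.

### 5.3 Domain Randomization with Past Actions

**Theorem 4.** Under Assumptions 1–3, for every maximizer and every $m^*$,
$$\operatorname{Gap}_{m^*}(\pi^{sa}_{\rm DR})=O\left(H\,\frac{D+\log(Mk/\delta)}{k}+\frac{M^3k\log(Mk)}{\delta^2}\right).$$

The proof is in Appendix C. To compare the two oracles, fix $D$ and a small constant $\epsilon$, and consider classes with $\delta\ge M^{-O(1)}$. To guarantee long-run per-step gap $\epsilon$, domain randomization needs $k=\Omega(M)$ without actions, while $k=O(\log M)$ suffices with them.

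The leading term of Theorem 4 is optimal up to its logarithm.

**Proposition 1.** For $D\ge32$, $k\ge6$ and $H\ge200\max\{k,D\}$, there are two simulators satisfying Assumptions 1–3 with $\delta=1/D$ on which every $\pi\in\Pi_k^{sa}$ has
$$\max_m\operatorname{Gap}_m(\pi)\ge\frac{H}{600}\min\{1,D/k\}.$$

All three lower bounds are proved in Appendix D.

## 6 Proof Overview

### 6.1 Writing Through Unknown Dynamics

Theorem 1 rests on a dichotomy. In each simulator, either maximizing the immediate reward is nearly optimal, or the agent can lower the observable signal $r(s)=\max_aR(s,a)$ at a cost proportional to the drop. In the first case no memory is needed. In the second, the agent can cheaply write an error-correcting codeword into the states.

The difficulty is that writing requires a correct hypothesis about the dynamics, so testing a wrong hypothesis can erase the memory. We therefore keep two indices. One runs through the hypotheses in optimistic order, as in Algorithm 3 of Chen et al. The other names a backup way of writing, used when the current hypothesis fails.

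### 6.2 Modifying the Oracle's Policy

A comparison with a fixed base policy loses a factor $M$. For Theorem 4 we instead modify the oracle's own policy, so that it serves $m^*$ at almost no cost to the other simulators.

**Lemma 1.** Under Assumptions 1–3, for every $\pi\in\Pi_k^{sa}$ and every $m^*$ there is $\pi'\in\Pi_k^{sa}$ such that
$$V_m^{\pi'}\ge V_m^\pi-\Gamma\quad(m\ne m^*),\qquad \operatorname{Gap}_{m^*}(\pi')\le O\big((D+\iota)(H/k+1)\big)+\Gamma,$$
where $\iota=\log(Mk/\delta)$ and $\Gamma=3H/(Mk)+O(M^2k\log(Mk)/\delta^2)$.

The policy $\pi'$ reserves a short action string that $\pi$ almost never plays, and it identifies the simulator. In $m^*$ it repeats the string in every block and otherwise acts optimally. Elsewhere it generates a block with exactly the law that $\pi$ would have produced, and hands control back to $\pi$.

The cost of being recognized is therefore paid in $m^*$. In the example of Theorem 3, actions have no effect on the states of $m^*$, so a frame-stacking policy can leave no mark there. The other $M-1$ simulators would have to pay to distinguish themselves, and the average value is higher if they do not.

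## 7 Conclusion

A context logarithmic in the number of simulators is enough to represent a policy that transfers, with or without actions. Under our assumptions, domain randomization finds such a policy when the actions are included, and can need an exponentially longer context when they are not.

We have not determined the exact gap of $\pi^s_{\rm DR}$: our bounds differ by a factor $\tilde O(\sqrt M)$. We also do not know whether Theorem 4 holds for sliding windows, or without Assumptions 2 and 3. Our upper bounds use the step index, and we make no claim about the cost of computing the oracle.

## References

- P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.
- X. Chen, J. Hu, C. Jin, L. Li and L. Wang. Understanding domain randomization for sim-to-real transfer. ICLR, 2022.
- T. Cover. A note on the two-armed bandit problem with finite memory. *Information and Control*, 1968.
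- Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi. Provable reinforcement learning with a short-term memory. arXiv:2202.03983, 2022.
- A. Fickinger, A. Bendahi and S. Russell. Statistical guarantees for offline domain randomization. arXiv:2506.10133, 2025.
- T. Fujinami, B. Lee, A. Tsiamis, N. Matni and G. Pappas. Policy gradient over history-dependent policy classes for LQR with domain randomization. arXiv:2609.16300, 2026.
- M. Geiger, C. Eloy and M. Wyart. How memory architecture affects learning in a simple POMDP: the two-hypothesis testing problem. arXiv:2106.08849, 2021.
- J. Hu, H. Zhong, C. Jin and L. Wang. Provable sim-to-real transfer in continuous domain with partial observations. arXiv:2210.15598, 2022.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- A. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*, 2022.
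- H. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.
- V. Mnih et al. Playing Atari with deep reinforcement learning. arXiv:1312.5602, 2013.
- S. Park and S. Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.
- X. B. Peng, M. Andrychowicz, W. Zaremba and P. Abbeel. Sim-to-real transfer of robotic control with dynamics randomization. ICRA, 2018.
- L. Peshkin, N. Meuleau and L. Kaelbling. Learning policies with external memory. ICML, 1999.
- H. Robbins. A sequential decision problem with a finite memory. *PNAS*, 1956.
- J. Schneider and K. Vodrahalli. Online learning with bounded recall. ICML, 2024.
- C. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 1948.
- K. Yamin et al. What must generalist agents remember? arXiv:2606.18746, 2026.

## Appendix A: Additional Preliminaries

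Write $P\lambda(s,a)=\sum_{s'}P(s'|s,a)\lambda(s')$. We use the following standard fact (Bartlett and Tewari, 2009; Lemma 3 of Chen et al.).

**Fact 1.** For an MDP of diameter at most $D$ and any $F:\mathcal S\times\mathcal A\to[0,1]$, there are $\rho\in[0,1]$ and $\lambda:\mathcal S\to[0,D]$ such that $\rho+\lambda(s)=\max_a[F(s,a)+P\lambda(s,a)]$ for all $s$.

Take $F=R$ in simulator $m$. Call the resulting gain $\rho_m$, and let $\sigma_m$ be a deterministic stationary policy attaining the maximum. Summing the equation shows that over $t$ steps from any state, $\sigma_m$ earns at least $t\rho_m-D$ in expectation. It also gives $V_m^*\le H\rho_m+D$.

Call $f:\mathcal S\times\mathcal A\to[-2,2]$ *controlled* under a policy if some $\lambda:\mathcal S\to[0,2D]$ satisfies $f(s,a)\le P\lambda(s,a)-\lambda(s)$ at every pair the policy plays.

**Lemma 2.** Let $f$ be controlled, let $T\ge D$, and let $\tau\le T$ be a stopping time. Then $Z=\sum_{t\le\tau}f(s_t,a_t)$ satisfies, for all $\alpha,x\ge0$,
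$$\mathbb E e^{\alpha Z}\le e^{2D\alpha+9DT\alpha^2},\qquad \Pr(Z\ge2D+x)\le e^{-x^2/(36DT)}.$$

*Proof.* Split the steps up to $\tau$ into at most $2T/D$ consecutive pieces of length $D$, the last possibly shorter. For a piece with steps $u,\dots,v$, put
$$\xi=\sum_{t=u}^vf(s_t,a_t)+\lambda(s_u)-\lambda(s_{v+1}).$$
Given the past, $\xi$ has nonpositive mean and lies in an interval of length $6D$. Hoeffding's lemma bounds its conditional moment generating function by $e^{9D^2\alpha^2/2}$. Since $Z\le2D+\sum\xi$, the first bound follows. The second is Chernoff's bound. ∎

## Appendix B: Omitted Proof for Frame Stacking

We prove Theorem 1. Set
$$K=\lfloor k/6\rfloor,\quad L=M^4k^2,\quad p=\frac1{M^2k},\quad n=\lceil32\log(3M^3kL)\rceil,\quad \epsilon=\sqrt{\frac{1201Dn}{K}}.$$
The theorem is trivial if $K=0$ or $\epsilon>1$. We may therefore assume $\epsilon\le1$, which gives $\epsilon K\ge1201Dn$.

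### B.1 Writable and Flat Simulators

Let $r(s)=\max_aR(s,a)$ and $G(s,a)=2r(s)-R(s,a)$, so that $0\le R\le r\le G\le2$. Under the *greedy* policy, which maximizes $R(s,\cdot)$, we have $G=R$.

Apply Fact 1 in simulator $m$ with $F=1-G/2$. After rescaling, we obtain $\kappa_m\in[0,2]$ and $\lambda:\mathcal S\to[0,2D]$ with $G-\kappa_m\ge P_m\lambda-\lambda$ everywhere. Equality holds along some deterministic stationary policy $\sigma_m^-$. Thus, in simulator $m$:

- (a) $\rho_m-R$ is controlled under $\sigma_m$;
- (b) $G-\kappa_m$ is controlled under $\sigma_m^-$;
- (c) $\kappa_m-G$ is controlled under every policy, using $2D-\lambda$.

Put $\Delta_m=\rho_m-\kappa_m\le1$. Call $m$ *writable* if $\Delta_m\ge\epsilon$, and *flat* otherwise. Number the writable simulators $1,\dots,W$ so that $\rho_1\ge\dots\ge\rho_W$.

For $i\le W$, let $w_i=\lceil1200D/\Delta_i^2\rceil$ and $b_i=w_i\Delta_i/2$. Since $w_i\le1201D/\Delta_i^2$,
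$$nw_i\le K,\qquad 2nb_i\le\epsilon K,\qquad b_i\ge600D.\tag{1}$$

*Pen $i$* writes a word $z\in\{0,1\}^n$ in $K$ steps. It uses $n$ slots of $w_i$ steps each and then plays $\sigma_i$. In each slot it tracks the running sum of $\rho_i-r(s_t)$ from the start of the slot.

- To write 0, it plays $\sigma_i$ throughout the slot.
- To write 1, it plays $\sigma_i^-$ up to and including the first step at which the sum reaches $b_i$, and plays $\sigma_i$ for the rest of the slot.

The *$i$-reading* of a slot is 1 if the sum reaches $b_i$, and 0 otherwise. It depends only on the states.

### B.2 The Construction of the Base Policy

Time is divided into *rounds* of $2K$ steps and *epochs* of $L$ rounds. A round is either *idle*, in which case the agent plays greedily, or has one of the labels $\mathrm{audit}(u,i)$ or $\mathrm{work}(u,i)$, with $u,i\le W$. Here $i$ is the current hypothesis and $u$ is the backup pen.

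As in Shannon's (1948) random coding, assign an independent uniform codeword in $\{0,1\}^n$ to each pair of a round and a label. A labeled round writes its codeword in its first half.

| Label | Pen | Second half | Test |
|---|---|---|---|
| $\mathrm{audit}(u,i)$ | $u$ | play $\sigma_i^-$ | $\sum G\le K\rho_i$ over the second half |
| $\mathrm{work}(u,i)$ | $i$ | play $\sigma_i$ | $\sum R\ge2K\rho_i-3\epsilon K$ over the round |

A round *matches* a label if the reading of its first half by that label's pen is within Hamming distance $n/4$ of that label's codeword. A labeled round is *legible* if it matches its own label, and *successful* if it is legible and passes its test. A match with any other label is *false*.

First consider an ideal controller that remembers its label. It uses three rules.

1. After a successful $\mathrm{audit}(u,i)$ or $\mathrm{work}(u,i)$, run $\mathrm{work}(u,i)$.
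2. After an unsuccessful $\mathrm{work}(u,i)$, or a legible $\mathrm{audit}(u,i)$ that fails its test, run $\mathrm{audit}(u,i+1)$. If $i=W$, restart instead.
3. After an illegible audit or an idle round, restart. Every epoch also begins with a restart.

To *restart* means to use the current round's entry in a schedule drawn in advance. The entries are independent. Each is $\mathrm{audit}(u,1)$ with $u$ uniform in $[W]$ with probability $p$, and is idle otherwise. If $W=0$, all entries are idle.

**Implementation from states.** Until a false match occurs in the epoch, the current label can be computed from the states of the previous two rounds. Rounds of earlier epochs are treated as matching nothing.

- If the last round matches a label, that is its true label. Its actions are a deterministic function of this label and its states, so the test and the next label can be computed.
- If the last round matches nothing, examine the round before. If that round was successful with indices $(u,i)$, then the last round was an illegible $\mathrm{work}(u,i)$, and rule 2 applies.
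- Otherwise the last round was not a work round, and rule 3 applies.

Let $\hat\pi$ follow this procedure, acting arbitrarily if a round has several matches. It reads at most $6K\le k$ states. Hence it lies in $\Pi_k^s$ once the codewords and the schedule are fixed.

### B.3 Analysis

**Lemma 3.** Run the ideal controller in simulator $m$. Conditionally on the past:

1. If $m$ is writable, a round using pen $m$ is illegible with probability at most $e^{-n/32}$.
2. If $m$ is writable, a round $\mathrm{audit}(u,m)$ or $\mathrm{work}(u,m)$ fails its test with probability at most $e^{-8n}$.
3. Any half-round has $\sum G<K(\kappa_m-\epsilon)$ with probability at most $e^{-8n}$.

*Proof.* We drop the subscript $m$.

*Part 1.* If a 0 is misread, then the running sum of $\rho-R\ge\rho-r$ reaches $b$ within $w$ steps of $\sigma$. If a 1 is misread, then $\sigma^-$ is played for the whole slot and $\sum(\rho-G)\le\sum(\rho-r)<b$. In that case $\sum(G-\kappa)>w\Delta-b=b$.

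By (a), (b), Lemma 2 and $b-2D\ge b/2$, either event has conditional probability at most
$$e^{-b^2/(144Dw)}=e^{-w\Delta^2/(576D)}\le1/8 .$$
By the Azuma–Hoeffding inequality, more than $n/4$ slots are misread with probability at most $e^{-n/32}$.

*Part 3 and audits.* By Lemma 2, a controlled sum over $K$ steps exceeds $\epsilon K$ with probability at most $e^{-\epsilon^2K/(144D)}\le e^{-8n}$. With (c), this proves part 3. With (b), it proves part 2 for audits, because failure means $\sum(G-\kappa)>K\Delta\ge\epsilon K$.

*Work rounds.* While $\sigma^-$ is played, use
$$\rho-R=2(\rho-r)+(G-\rho)\le2(\rho-r)+(G-\kappa).$$
The stopping rule of the pen keeps the sum of $\rho-r$ over each such stretch at most $b+1$. Hence, over the round,
$$\sum(\rho-R)\le2n(b+1)+Z,$$
where $Z$ adds $G-\kappa$ at the steps of $\sigma^-$ and $\rho-R$ at the other steps.

The round consists of at most $2n$ stretches of length at most $w$ and one of length at most $2K$. Applying Lemma 2 conditionally to each stretch and using (1),
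$$\mathbb Ee^{\alpha Z}\le e^{6Dn\alpha+36DK\alpha^2}.$$
So $Z\le6Dn+\epsilon K$, except with probability $e^{-\epsilon^2K/(144D)}\le e^{-8n}$. Then (1) gives $\sum(\rho-R)\le2\epsilon K+8Dn\le3\epsilon K$. ∎

*Proof of Theorem 1.* Fix $m$ and an epoch, and condition on the history before it. Under the ideal controller, a round's states are independent of that round's codewords for the labels not being run. Each such label is therefore matched with probability at most $e^{-n/8}$.

Let $\mathcal E$ be the event that the epoch contains no false match and none of the failures in Lemma 3. There are at most $2M^2$ labels, so
$$\Pr(\mathcal E^c)\le L(2M^2+4)e^{-n/32}\le\frac1{Mk}.$$
On $\mathcal E$, the policy $\hat\pi$ agrees with the ideal controller.

Call a round *bad* if its reward is below $2K\rho_m-7\epsilon K$. A *run* lasts from a scheduled $\mathrm{audit}(u,1)$ to the next restart. For each $i$, a run has at most one audit and at most one unsuccessful work round. So all but at most $2M$ of its rounds are successful work rounds.

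*Suppose $m$ is writable.* On $\mathcal E$, the index $i$ never advances past $m$. Thus $\rho_i\ge\rho_m$, and successful work rounds are not bad. Moreover, a run with $u=m$ lasts to the end of the epoch, because all its audits are legible.

Each restart begins such a run with probability $p/W$. Up to and including the first one, the expected number of restarts is at most $M/p$, and the expected number of runs is at most $M$. The expected number of bad rounds on $\mathcal E$ is therefore at most $M/p+2M^2\le2L/(Mk)$.

*Suppose $m$ is flat.* On $\mathcal E$, every half-round has $\sum G\ge K(\rho_m-2\epsilon)$. Idle rounds have $G=R$, so they are not bad. A round $\mathrm{work}(u,i)$ occurs only after $\mathrm{audit}(u,i)$ has passed its test, which forces $\rho_i\ge\rho_m-2\epsilon$. Hence successful work rounds are not bad either.

The expected number of runs is at most $pL$. The expected number of bad rounds on $\mathcal E$ is therefore at most $2MpL=2L/(Mk)$.

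*Fixing the randomness.* Including $\mathcal E^c$, each epoch has at most $3L/(Mk)$ bad rounds in expectation, in either case. Sum over the epochs and over all $M$ simulators. For some fixed choice of codewords and schedule, the expected number of bad rounds in every simulator is then at most
$$\frac{3L}{k}\left(\frac{H}{2KL}+1\right).$$
Each bad round, and a final incomplete round, loses at most $2K$. Since $V_m^*\le H\rho_m+D$,
$$\operatorname{Gap}_m(\hat\pi)\le\tfrac72\epsilon H+3H/k+L+2K+D=O(\epsilon H+L).\qquad∎$$

## Appendix C: Omitted Proof for Contexts with Actions

### C.1 Proof of Lemma 1

If $k$ is at most a suitable constant times $D+\iota$, take $\pi'=\pi$. Otherwise, any string of $O(\iota)$ actions used below, followed by $2D+2$ further steps, fits in half a block.

Name two actions 0 and 1. To *write* a bit string is to play it at the start of a block. Extend $\pi$ arbitrarily past $H$, counting rewards only up to $H$. Set
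$$n_0=\lceil8\delta^{-2}\log(2M^2k)\rceil,\quad N=4M(M-1)n_0,\quad Q=N+\lceil1/\delta\rceil,\quad L=MkQ.$$
The policy $\pi'$ starts afresh in each epoch of $L$ blocks.

We describe $\pi'$ using private coins that are discarded at the end of each block. As in Kuhn (1953), they can be removed by drawing each action from its conditional law given the context. The context holds all states and past actions of the current block, so the transition probabilities cancel in this law. The result is a single policy in $\Pi_k^{sa}$ with the same trajectory law in every simulator.

**Identification.** The first $N$ blocks run a tournament adapted from Algorithms 1–2 of Chen et al. Simulator 1 is the first champion, and simulators $2,\dots,M$ challenge in turn. For a match between $i$ and $j$, fix $(s,a)$ and $E\subseteq\mathcal S$ with $P_i(E|s,a)-P_j(E|s,a)\ge\delta/2$.

A match lasts $4Mn_0$ blocks. Each block writes the champion and the numbers of samples and hits so far, all computed from the previous block. This takes $O(\iota)$ bits. The block then follows, for up to $2D$ steps, the fastest policy to $s$ in a simulator $u$, where $u$ cycles through $[M]$ from block to block. On reaching $s$, it plays $a$ and obtains a sample, which is a hit if the next state is in $E$. Only the first $n_0$ samples count. The winner is the simulator whose probability of $E$ is closer to the observed frequency.

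In $4n_0$ blocks of the match, $u$ is the true simulator. By Markov's inequality, each of these yields a sample with conditional probability at least $1/2$. By Hoeffding bounds, the true simulator loses a given match with probability at most
$$e^{-n_0/2}+e^{-n_0\delta^2/8}\le\frac1{M^2k}.$$
The final champion is therefore wrong with probability at most $1/(Mk)$.

**Markers.** Let $\ell=\lceil\log_2(M^2kL)\rceil=O(\iota)$. By averaging, each block index $j$ has a *marker* $z_j\in\{0,1\}^\ell$ with
$$\sum_m\Pr\nolimits_{m,\pi}(\text{block }j\text{ begins with the actions }z_j)\le M2^{-\ell}\le\frac1{MkL}.\tag{2}$$

**Holding and imitation.** Let $\mu_{i,j}$ be the law of the first state of block $j$ under $\pi$ in simulator $i$. A *holding block for $i$* at index $j$ writes $z_j$ followed by $i$, and continues as follows.

- If $i=m^*$, it plays $\sigma_{m^*}$.
- If $i\ne m^*$, it plays action 0 until $\lfloor k/2\rfloor$ steps remain. Let $y$ be the state at that time. It draws a target from $\mu_{i,j+1}$ and follows the policy given by Assumption 3 for simulator $i$.

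In the second case, let $q_{i,j+1}(\cdot|y)$ be the resulting law, in simulator $i$, of the first state of block $j+1$. Then $q_{i,j+1}(\cdot|y)\ge\delta\mu_{i,j+1}$.

An *imitation block for $i$* draws each action from its conditional law under $\pi$ in simulator $i$, given the current block so far. In simulator $i$, this reproduces the law of $\pi$'s block given its first state.

Block $N+1$ of the epoch is a holding block for the champion. Each later block $j$ obeys the following rules.

1. If block $j-1$ does not begin with $z_{j-1}$, follow $\pi$.
2. If it begins with $z_{j-1}$ followed by $m^*$, hold for $m^*$.
3. If it begins with $z_{j-1}$ followed by $i\ne m^*$, read $y$ from it and let $s$ be the first state of block $j$. Imitate for $i$ with probability $\delta\mu_{i,j}(s)/q_{i,j}(s|y)$, and otherwise hold for $i$.

Undefined cases are resolved arbitrarily.

**Value in $m\ne m^*$.** Consider an epoch with $T$ steps inside the horizon, and condition on a history in which identification was correct. After a holding block $j-1$, the probability that block $j$ starts at $s$ and imitates is exactly $\delta\mu_{m,j}(s)$, whatever $y$ was. So the expected number of holding blocks before the first imitation is at most $1/\delta$.

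Given that the first imitation is block $j$, its first state has law $\mu_{m,j}$. Hence the whole block has the same law as under $\pi$. Under $\pi$, the blocks form a Markov chain. From block $j$ on, $\pi'$ can therefore be coupled with $\pi$ so that they agree until some block begins with its marker. By (2), this happens within the epoch with probability at most $1/(Mk)$.

Including identification errors, $\pi'$ loses at most $kQ+2T/(Mk)$ relative to $\pi$ in the epoch. There are at most $H/(kL)+1$ epochs, so the total loss is at most
$$\Gamma=\frac{3H}{Mk}+kQ .$$

**Value in $m^*$.** After a correct identification, every remaining block of the epoch holds for $m^*$. Such a block, with $t$ steps inside the horizon, earns at least $t\rho_{m^*}-O(\iota)-D$ in expectation. Identification blocks and identification errors cost at most $\Gamma$ in total. Since $V^*_{m^*}\le H\rho_{m^*}+D$, the lemma follows. ∎

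### C.2 Proof of Theorem 4

We may assume $k\ge D+\iota$, since the bound is trivial otherwise. Apply Lemma 1 to $\pi=\pi^{sa}_{\rm DR}$. The policy $\pi'$ depends on $m^*$, which is harmless because it serves only as a comparator. Optimality gives $\sum_mV_m^\pi\ge\sum_mV_m^{\pi'}$, so $V^\pi_{m^*}\ge V^{\pi'}_{m^*}-(M-1)\Gamma$. Therefore
$$\operatorname{Gap}_{m^*}(\pi)\le O\big((D+\iota)(H/k+1)\big)+3H/k+MkQ,$$
and $MkQ=O(M^3k\log(Mk)/\delta^2)$. ∎

## Appendix D: Lower Bounds

### D.1 A Two-State Family

We use a variant of the two-state MDP of Jaksch et al. (2010). Let $\mathcal S=\{0,1\}$, $s_1=0$, $\beta=2/D$, and $\phi:\mathcal A\to[0,\theta]$ with $\theta\le1/4$. After action $a$, the state stays unchanged with probability $1-\beta$. Otherwise it is redrawn from $\mathrm{Bernoulli}(1/2-\phi(a))$.

If some action has $\phi(a)=0$, then Assumption 1 holds, and Assumption 3 holds with $\delta=1/D$. The *reference chain* is the case $\phi\equiv0$, in which the law of the states does not depend on the policy. Let $q_t$ be its probability of $s_t=1$.

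**Lemma 4.** For any policy, put $B=\sum_{h\le H}\mathbb E\phi(a_h)$. Let $\mathrm{KL}_h$ be the relative entropy of the law of $(s_{\max(1,h-2k)},\dots,s_h)$ with respect to its reference law. Then
$$\sum_{h\le H}(q_h-\mathbb Es_h)\ge B-\frac{\theta D}2,\qquad \sum_{h\le H}\mathrm{KL}_h\le\theta B\left(4+\frac{16k}D\right).$$

*Proof.* Solving the recursion for the mean gives $q_t=\frac12(1-(1-\beta)^{t-1})$ and
$$d_t:=q_t-\mathbb Es_t=\beta\sum_{u<t}(1-\beta)^{t-1-u}\,\mathbb E\phi(a_u)\le2\theta q_t .$$
Hence $\sum_{t\le H}d_t=\sum_{u\le H}(1-(1-\beta)^{H-u})\mathbb E\phi(a_u)$, which lies in $[B-\theta D/2,\,B]$.

For the second claim, use the chain rule and bound each term by the $\chi^2$-divergence. The first state $s_t$ of a window contributes zero if $t=1$. Otherwise it contributes at most $d_t^2/(q_t(1-q_t))\le4\theta d_t$. These terms sum to at most $4\theta B$.

Let $\bar\phi$ be the conditional mean of $\phi(a_u)$ given the window's states up to $s_u$. The transition at step $u$ contributes at most
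$$\frac{\beta^2\,\mathbb E\bar\phi^2}{D^{-1}(1-D^{-1})}\le\frac{8\theta}{D}\,\mathbb E\phi(a_u).$$
Each transition belongs to at most $2k$ windows. ∎

### D.2 Proof of Theorem 2

Let $\mathcal A=[M]$, $R(s,a)=s$, and $\theta=\frac1{15}\min\{1,\sqrt{D\log M/k}\}$. Simulator $m$ has $\phi(a)=\theta\mathbf 1\{a\ne m\}$.

Draw $m$ and $h$ uniformly, and let $x=\Pr(a_h=m)$. In the reference chain this probability is $1/M$. The action depends only on $h$ and the window of states. By data processing and Lemma 4, the binary relative entropy satisfies
$$\mathrm{kl}(x,1/M)\le\theta^2(4+16k/D)\le\tfrac{22}{225}\log M .$$
If $x\ge3/4$, then
$$\mathrm{kl}(x,1/M)\ge\max\{\tfrac18,\ \tfrac34\log M-\log2\}\ge\tfrac1{10}\log M,$$
a contradiction. So some simulator $m$ has $B\ge\theta H/4$. Always playing $m$ earns $\sum_hq_h$ there, and Lemma 4 gives a gap of at least $\theta H/4-\theta D/2\ge\theta H/8$. ∎

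### D.3 Proof of Theorem 3

There are two actions, *push* and *rest*. Let
$$\theta=\tfrac1{20}\min\{1,\sqrt{DM/k}\},\qquad R(s,a)=\tfrac s2+\tfrac\theta8\mathbf 1\{a=\text{rest}\}.$$
Every simulator has $\phi(\text{push})=0$. The real world $m^*=M$ also has $\phi(\text{rest})=0$, so it is the reference chain. For $m<M$, set $\phi(\text{rest})=\frac\theta2(1+m/M)$. Any two simulators are separated by at least $2\theta/(DM)\ge1/(10DMk)$, so Assumptions 1–3 hold.

Let $Y_m$ be the expected number of rests of $\pi^s_{\rm DR}$ in simulator $m$. Compare this policy with the one that always pushes. In $m^*$, it gains exactly $\theta Y_M/8$. In $m<M$ we have $B\ge\theta Y_m/2$, so by Lemma 4 it gains at most
$$\frac{\theta Y_m}8-\frac12\left(\frac{\theta Y_m}2-\frac{\theta D}2\right)=-\frac\theta8(Y_m-2D).$$
By optimality, these gains have a nonnegative sum. Hence $\sum_{m<M}(Y_m-2D)\le Y_M\le H$, and some $m<M$ has
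$$Y_m\le\frac H{M-1}+2D\le\frac{2H}M .$$

For this $m$ we have $B\le2\theta H/M$, so Lemma 4 gives
$$\frac1H\sum_h\mathrm{KL}_h\le\frac{2\theta^2}M\left(4+\frac{16k}D\right)\le\frac{33}{400}.$$
The action depends only on $h$ and the window of states. By the inequalities of Pinsker and Jensen,
$$\frac{Y_M}H\le\frac{Y_m}H+\sqrt{\frac{33}{800}}\le\frac12 .$$
Always resting is optimal in $m^*$, so $\operatorname{Gap}_{m^*}(\pi^s_{\rm DR})=\theta(H-Y_M)/8\ge\theta H/16$. ∎

### D.4 Proof of Proposition 1

Let $\epsilon=\min\{1,D/k\}/300$ and $q=16\epsilon/D$. There are two actions and three states. The initial state is *home*, which has reward 1. The other two states have reward 0. Simulator $m\in\{0,1\}$ has these transitions.

- At home, action 0 leads to the *quiz* with probability $q$ and otherwise stays. Action 1 leads to the *trap*.
- The trap leads to the quiz with probability $2/D$ and otherwise stays.
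- At the quiz, action $m$ leads home and the other action leads to the trap.

The diameter is at most $D/2+1$, and the quiz separates the simulators. By way of the trap, any state can be reached in exactly three steps with probability at least $1/D$. So Assumptions 1–3 hold.

All counts below are expectations averaged over $m$. Suppose that at most $\epsilon H$ steps are spent away from home. Entries into the trap exceed exits by at most one, so there are at most $2\epsilon H/D+1=qH/8+1$ entries. Since $qH>8$, there are at most $2qH$ departures from home.

Call a step $h\ge2$ *blank* if all state-action pairs among the previous $2k$ steps equal $(\text{home},0)$. A window that is not blank starts away from home or contains a departure. So at most $\epsilon H+4kqH\le65H/300$ steps are not blank.

At a blank step, the agent is at the quiz with probability $q$, and its answer has the same law in both simulators. If $\beta_m$ is the probability that $h$ is blank in simulator $m$, the average probability of a wrong answer at $h$ is at least
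$$\frac q2\min\{\beta_0,\beta_1\}\ge\frac q2\big(1-(1-\beta_0)-(1-\beta_1)\big).$$
Summing over $h$ gives at least $\frac q2(H-1-130H/300)\ge qH/4$ entries into the trap. This exceeds $qH/8+1$, a contradiction.

Thus more than $\epsilon H$ steps are spent away from home. A policy that knows $m$ spends at most $qH\le\epsilon H/2$ steps away. The average gap is therefore at least $\epsilon H/2$. ∎
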